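# Noisy FitzHugh–Nagumo Ensembles near the Excitation Threshold: From Onset at the Fourth Harmonic to Arbitrarily Many Unstable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, without moment closure, the mean-field limit of globally coupled excitable FitzHugh–Nagumo elements with white noise of intensity $T$ in the slow variable. The excitability parameter is $a=1+\alpha T^{1/3}$ with fixed $\alpha>0$, the noise is weak, and the ratio $\epsilon$ of timescales is sufficiently small depending on $T$. In this regime the unique stationary state loses linear stability at a coupling strength asymptotic to an explicit multiple of $T^{2/3}/|\ln T|$. The first unstable mode oscillates at about four times the firing rate of an element. As $T\to0$ it is followed by arbitrarily many Andronov–Hopf bifurcations, at the harmonics congruent to 0, 4 and 5 modulo 6, each of which produces periodic solutions. For coupling $\kappa T^{1/3}$ with small fixed $\kappa$, the number of unstable modes is of exact order $T^{-1/3}$. Hence no closure of fixed order reproduces the unstable spectrum throughout this regime.

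**Large populations of noisy excitable elements are often described by a few cumulants. Such a description has room for only a few collective modes. We ask how many modes the population itself can excite, and find that there is no bound. Close to the excitation threshold, weak noise turns each slow–fast element into a precise clock which is most sensitive just before it fires. Weak coupling then destabilizes high harmonics of the firing rate one after another, and leaves the first three harmonics damped.**

## I. Introduction

Noise can make an excitable element fire almost periodically [1], and it can create oscillations of a mean field [2]. Zaks, Sailer, Schimansky-Geier and Neiman [3] explored these effects in globally coupled FitzHugh–Nagumo elements. In their Gaussian closure, a system of five equations, the equilibrium loses and regains stability across a single curve of Andronov–Hopf bifurcations. They pointed out that the closure fails at weak coupling, where it predicts oscillations even for uncoupled elements. This leaves two questions: where does the instability really begin, and how many modes take part in it?

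The Fokker–Planck equation of the ensemble was treated by a Hermite expansion in [4]. Rigorous results concern variants with noise in the voltage or in both variables. Mischler, Quiñinao and Touboul [5] proved stability at sufficiently weak coupling. Luçon and Poquet [6] constructed a stable cycle when coupling and noise dominate the local dynamics. Faugeras and Veltz [7] recently established a center manifold reduction and a principle of linearized stability, and computed bifurcation diagrams numerically. To our knowledge, neither the location of the weak-coupling threshold nor an unbounded number of instabilities has been proved for any of these models.

We use several known ideas. The two-branch description of a single element is that of Lindner and Schimansky-Geier [8]. Higher-harmonic instabilities of asynchronous states are familiar for pulse-coupled neurons [9,10]. A Hopf theorem based on the periodic response of one neuron was given for a jump model in [11].

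Section II states the results. Section III solves the spectral problem at $\epsilon=0$. Section IV returns to $\epsilon>0$ and constructs the periodic solutions.

## II. Mean-field approach: response function and thresholds

### A. Governing equations

In the limit of infinitely many elements, the model of [3] reads

$$\epsilon\dot x=x-\tfrac13x^3-y+\gamma(m-x),\qquad dy=(x+a)\,dt-\sqrt{2T}\,dB,\qquad m=Ex, \tag{1}$$

where $B$ is a Brownian motion. For $0\le\gamma\le\frac12$ put $c=\sqrt{1-\gamma}$, $g(x)=x^3/3-c^2x$ and $w=\gamma m-y$. Then

$$\dot x=v:=\frac{w-g(x)}\epsilon,\qquad dw=(j-x-a)\,dt+\sqrt{2T}\,dB, \tag{2}$$

with the self-consistent drive $j=\gamma\dot m=\gamma Ev$.

We call the process $z=(x,w)$ with $j=0$ the *free element*, and write $L$ and $P_t$ for its generator and semigroup. Stationary states of (1) correspond to its invariant laws. For small $\epsilon$ there is exactly one (Lemma 4). Averages $\langle\cdot\rangle$ and norms $\|\cdot\|_p$ refer to this law.

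The drive enters (2) in the same way as the noise. By Girsanov's theorem, the linear response of an observable $f$ is therefore $K_f*j$, where $K_f\in L^2(0,\infty)$ is defined for the stationary process by the Furutsu–Novikov relation

$$\sqrt{2T}\int_0^\infty K_f\,\varphi\,dt=E\Big[f(z_0)\int_{-\infty}^0\varphi(-t)\,dB_t\Big],\qquad\varphi\in L^2. \tag{3}$$

Itô's formula for $F(z_t)B_t$ gives $K_F(t)=\langle\partial_wF\rangle+\int_0^tK_{LF}$. In terms of Laplace transforms,

$$s\hat K_F(s)-\hat K_{LF}(s)=\langle\partial_wF\rangle. \tag{4}$$

A perturbation of the mean field proportional to $e^{st}$ reproduces itself exactly when

$$\gamma\chi_\epsilon(s)=1,\qquad\chi_\epsilon:=s\hat K_x=\hat K_v. \tag{5}$$

We call the roots of (5) *exponents* and count them with multiplicity. Since the free element relaxes exponentially, they account for all non-decaying modes of the linearized equation. Linear stability means that no exponent has $\operatorname{Re}s\ge0$.

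### B. From the shape of a spike to the bifurcation diagram

Throughout,

$$\sigma=T^{1/3},\qquad a=1+\alpha\sigma,\qquad\alpha>0\text{ fixed}.$$

In the limit $\epsilon\to0$ followed by $\sigma\to0$, an element fires with period 3 and waveform

$$X(t)=1+\sqrt{1-2t}\quad(0<t<\tfrac12),\qquad X(t)=1-\sqrt{10-2t}\quad(\tfrac12<t<3).$$

Define

$$\omega_k=\frac{2\pi k}3,\qquad\beta_k=-\int_0^3X(t)\cos\omega_kt\,dt,\qquad\mathcal K=\{k\ge1:\ k\equiv0,4,5\bmod 6\}.$$

**Lemma 1.** *We have $\beta_k>0$ for $k\in\mathcal K$ and $\beta_k<0$ for all other $k\ge1$. The sequence tends to zero and has its strict maximum at $k=4$. Moreover, $\beta_{nk}<\beta_k$ for $k\in\mathcal K$ and $n\ge2$.*

*Proof.* Write $\omega=\omega_k$. Integrate by parts, including the jumps of $X$, and extend the integral over $(0,\frac12)$ to $(-\infty,\frac12)$. This gives

$$-\omega\beta_k=3\sin\frac{\pi k}3+\sqrt{\frac3{4k}}\,\sin\Big(\frac{\pi k}3-\frac\pi4\Big)+\int_0^\infty\frac{\sin\omega t\,dt}{\sqrt{1+2t}}+\int_0^{5/2}\frac{\sin\omega t\,dt}{\sqrt{4+2t}}.$$

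Both integrals lie in $[0,1/\omega]$. For the first, $(1+2t)^{-1/2}$ is a probability mixture of decaying exponentials. For the second, use Bonnet's mean value theorem. There are three cases modulo 6.

- If $k\equiv1,2,3$, the right side is positive.
- If $k\equiv4,5$, then $2.47<\omega_k\beta_k<2.98$.
- If $k\equiv0$, then $1-2/\pi\le\sqrt{8k/3}\,\omega_k\beta_k\le1$.

The claims follow because $2.47/4>2.98/5$ and $1-2/\pi>2^{-3/2}$. ∎

The jitter of the firing times enters through the positive constant

$$\mathcal D(\alpha)=\int_0^\infty\mathcal A_\alpha\big[(\mathcal A_\alpha1)^2\big]dq,\qquad\mathcal A_\alpha f(q)=\int_q^\infty e^{\Phi(q)-\Phi(q')}f(q')\,dq',$$

where $\Phi(q)=\frac23q^{3/2}-\alpha q$. Put

$$\Gamma_k=\frac{3\mathcal D(\alpha)}{2\beta_k},\qquad k\in\mathcal K.$$

By Lemma 1, $\Gamma_k\to\infty$ and the smallest value is $\Gamma_4$.

**Theorem 1.** *Fix $\alpha,\bar\Gamma,\eta>0$ and write $\gamma=\Gamma\sigma^2/\ln(1/\sigma)$. For all sufficiently small $T$ and all $0<\epsilon<\epsilon_0(T)$ the following holds.*

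*(a) Let $0\le\Gamma\le\bar\Gamma$, with $|\Gamma-\Gamma_k|\ge\eta$ for all $k\in\mathcal K$. For each $k\in\mathcal K$ with $\Gamma_k<\Gamma$ there is a pair of simple exponents with positive real part within $\eta$ of $\pm i\omega_k$. There are no other exponents with $\operatorname{Re}s\ge0$.*

*(b) Let $k\in\mathcal K$ and $\Gamma_k<\bar\Gamma$. For every sufficiently small $r>0$ there are $\Gamma$ and $\omega$ with $|\Gamma-\Gamma_k|\le\eta$ and $|\omega-\omega_k|\le\eta$ for which (1) has a solution with time-periodic law. Its minimal period is $2\pi/\omega$, and $\dot m=r\cos\omega t+O(r^2)$.*

**Theorem 2.** *Fix $\alpha>0$ and a sufficiently small $\kappa>0$, and let $\gamma=\kappa\sigma$. There is a constant $C$ such that, for all sufficiently small $T$ and all $0<\epsilon<\epsilon_0(T)$, the number of exponents with positive real part lies between $C^{-1}T^{-1/3}$ and $CT^{-1/3}$.*

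## III. Relaxation limit: dynamics on two branches

In this section $\epsilon=0$, $0\le\gamma\le\sigma$ and $\sigma\to0$. Constants depend only on $\alpha$ and, where it appears, on $\bar\Gamma$.

### A. Geometry and passage times

The free element moves on the outer branches of the curve $w=g(x)$. The folds are at $w=\pm w_f$, where $w_f=2c^3/3$. There the element jumps from $x=\mp c$ to $x=\pm2c$. We label the left branch by $-$ and the right branch by $+$.

Let $q\ge0$ be the distance in $w$ to the fold of the current branch. Then $x=\pm(c+\xi)$, where $q=c\xi^2+\xi^3/3$. The element enters a branch at $q_*=2w_f$ and leaves it at $q=0$. The generator is $L=T\partial_q^2-b\,\partial_q$, with

$$b_-=\xi-\delta,\qquad b_+=\xi+a+c,\qquad\delta=a-c\le(\alpha+1)\sigma.$$

The positive operator

$$\mathcal Af(q)=\frac1T\int_q^\infty\exp\Big(-\frac1T\int_q^{q'}b\Big)f(q')\,dq'$$

inverts $b-T\partial_q$. Put $\mu=\mathcal A1$, $\rho_-=\sigma+\xi$, $\rho_+=1+\xi$ and $M=2\alpha+2$. Where $b>0$ we have $1/b=\mathcal A(1+Tb'/b^2)$. On the range $\xi\le M\sigma$ of the left branch, $q=O(\sigma^2)$ and $\int|b|\,dq=O(T)$. Hence

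$$\mu\le C/\rho,\qquad\mu=b^{-1}\big(1+O(\sigma^3/\xi^3)\big)\quad\text{for }\xi\ge M\sigma. \tag{6}$$

Let $\tau$ be the time of arrival at the fold. Define

$$\psi(q)=E_qe^{-s\tau},\qquad G(q)=E_q\int_0^\tau e^{-st}Lx\,dt,\qquad\Pi(s)=\psi_+(q_*)\psi_-(q_*).$$

Thus $\Pi$ is the Laplace transform of the interspike interval. This interval has a density, so $|\Pi|<1$ for $\operatorname{Re}s\ge0$, $s\ne0$.

**Lemma 2.** *There is $\eta_0>0$ with the following properties.*

*(i) For $\operatorname{Re}s\ge-1$ and $|s|\le\eta_0/\sigma$ we have $\psi=\exp(-\int_0^qh)$, where $|h|\le2|s|\mu$ and $|h-s\mu|\le CT|s|^2\rho^{-3}$. Moreover,*

$$\Pi=e^{-s\bar\tau+s^2\Delta+O(\sigma^3|s|^3)},\qquad\psi_+(q_*)=e^{-s\tau_++O(T|s|^2)}. \tag{7}$$

*Here $\bar\tau\to3$, $\tau_+\to\frac12$ and $\Delta=O(\sigma^2)$. If $\gamma/\sigma\to0$, then $\Delta/\sigma^2\to\mathcal D(\alpha)$.*

*(ii) For each $\eta>0$, $|\Pi|$ is bounded away from 1 on the set $\operatorname{Re}s\ge0$, $|s|\ge\eta/\sigma$, uniformly in small $\sigma$.*

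*(iii) For $\operatorname{Re}s\ge-1$ we have $|\psi|+|G|\le Ce^q$. Uniformly on $\operatorname{Re}s\ge-\frac12$,*

$$G_+(q_*)\to\int_0^{1/2}e^{-st}\dot X(t)\,dt,\qquad G_-(q_*)\to\int_0^{5/2}e^{-st}\dot X(t+\tfrac12)\,dt.$$

*Proof.* (i) The function $\exp(-\int_0^qh)$ solves $L\psi=s\psi$ if $h=s\mu-T\mathcal Ah^2$. Since $\rho$ increases,

$$T\mathcal A\mu^2\le CT\rho^{-2}\mu\le C\sigma\mu.$$

For small $\sigma|s|$ the equation for $h$ is thus a contraction on the ball $|h|\le2|s|\mu$. Its solution is analytic in $s$ and obeys the stated bounds. A second iteration gives

$$h=s\mu-s^2T\mathcal A\mu^2+O(T^2|s|^3\rho^{-5}).$$

For $s\ge0$ the resulting solution of $L\psi=s\psi$ is bounded, so it equals $E_qe^{-s\tau}$. For $s=-1$ it is positive, and optional stopping gives

$$E_qe^\tau\le\exp\Big(2\int_0^q\mu\Big)\le e^{C(\xi+\xi^2)}\le Ce^q. \tag{8}$$

The identification extends to complex $s$ by analyticity.

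Integrating $h$ over $[0,q_*]$, with $dq=(2c\xi+\xi^2)d\xi$, yields (7). By (6), the integrals of $\mu_-$ and $\mu_+$ tend to $\frac52$ and $\frac12$. The coefficient $\Delta$ is the sum over both branches of $\int_0^{q_*}T\mathcal A\mu^2dq$. The right branch contributes $O(T)$. On the left branch, measure $q$ in units of $\sigma^2$. The integrand is then dominated by $C(1+q)^{-3/2}$, and dominated convergence gives $\mathcal D(\alpha)$.

(ii) The interspike interval contains, as an independent summand, the passage time from $q=\sigma^2$ to $0$ on the left branch. Measure $q$ in units of $\sigma^2$ and time in units of $\sigma$. Along a subsequence with $\delta/\sigma\to\alpha'$, the drift tends locally uniformly to $\alpha'-\sqrt q$, while the noise is fixed. By Girsanov's theorem the scaled passage time converges in total variation to a variable with a density. The Riemann–Lebesgue lemma gives the claim.

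(iii) We have $L\xi=-b\xi'-2T(c+\xi)\xi'^3\le\delta\xi'-2cT\xi'^3\le C$. Also $(L+1)e^q\le C-\xi$. Therefore

$$|L\xi|\le C-L\xi,\qquad(L+1)(\xi+e^q)\le C-|L\xi|.$$

The second inequality and (8) give $E_q\int_0^\tau e^t|L\xi|dt\le Ce^q$, which proves the bound.

Fix a small $\xi_0>0$. Until $\xi$ reaches $\xi_0$ the path converges to the deterministic one, and $Lx$ converges to $\dot X$ in $L^1(dt\,dP)$. By the first inequality, the rest of the passage contributes at most $\xi_0+CE_{q(\xi_0)}\tau\le C\xi_0$. This proves uniform convergence on $\operatorname{Re}s\ge0$. The three-lines theorem extends it to $\operatorname{Re}s\ge-\frac12$. ∎

### B. From passage times to the characteristic equation

Define $\chi_0=s\hat K_x$ through (3). Put $J=1/\bar\tau$ and

$$Z=3c+G_+(q_*)+\psi_+(q_*)\big(G_-(q_*)-3c\big).$$

This is the mean of $\int e^{-st}dx_t$ over one cycle which begins with the upward jump.

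**Lemma 3.** *The function $D=(1-\Pi)(1-\gamma\chi_0)$ extends analytically to $\operatorname{Re}s>-1$. It satisfies $D(0)=0$ and*

$$D=(1-\Pi)\big(1+O(\gamma/\sigma)\big)-\gamma AZ+O(\gamma)=1-\Pi+O(\gamma/\sigma). \tag{9}$$

*Here $|A|\le C/\sigma$, and for $|s|\le\eta_0/\sigma$,*

$$A=2Js\ln\frac1{\sigma(2+|s|)}+O(2+|s|). \tag{10}$$

*The stationary average at $\epsilon=0$ obeys $\langle1/g'\rangle_0\le C\ln(1/\sigma)$.*

*Proof.* On each branch the stationary density solves $Tp'+bp=J\mathbf 1_{q<q_*}$ with $p(0)=0$. Thus, for $q\le q_*$,

$$p(q)=\frac JT\int_0^q\exp\Big(-\frac1T\int_{q'}^qb\Big)dq'.$$

Concavity of $\xi$ gives $\int_{q'}^qb_-\ge(q-q')(\xi(q)/2-\delta)$. Consequently $p\le C/\rho$ on $[0,q_*]$. Beyond $q_*$ the density decays at a rate of at least $1/(2T)$. This bounds $\langle1/g'\rangle_0=\sum_\pm\int p\,d\xi$.

Since $Tp''+bp'=-b'p<0$ on $(0,q_*)$, the density is unimodal. Hence

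$$\int_q^\infty|p'(q')|e^{q'}dq'\le C/\rho(q),\qquad q\le q_*. \tag{11}$$

For $\operatorname{Re}s>0$ let $R=(s-L)^{-1}x$. This function is $C^2$ on each branch and continuous across the jumps, so (4) gives $\chi_0=\langle\partial_w(sR)\rangle_0$. Now $sR=x+E\int_0^\infty e^{-st}dx_t$. Summing over cycles, we obtain on each branch

$$sR=x+G_\pm+\frac{\psi_\pm Z_\pm}{1-\Pi}.$$

Here $Z_-=Z$, and $Z_+$ is the same quantity for a cycle which begins with the downward jump. Both are bounded and vanish at $s=0$.

Integrate by parts in $q$, using (11) and Lemma 2(iii). The terms $x+G_\pm$ contribute $O(1/\sigma)$ to $\chi_0$. The coefficient of $Z_+/(1-\Pi)$ is $O(1)$. The coefficient of $Z/(1-\Pi)$ is

$$A=-\int_0^\infty p_-\psi_-'\,dq=O(1/\sigma).$$

This proves (9).

For (10) we may assume $\eta_0\le1/(2M)$. Split the last integral at $\xi_s=1/(2+|s|)$. The outer part is $O(2+|s|)$, again by parts and (11). On the inner part, $-\psi'=h\psi$ and $\psi=1+O(|s|\xi)$. By Lemma 2(i) this part equals

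$$s\int_{\xi<\xi_s}p\mu\,dq+O(|s|).$$

The range $\xi<M\sigma$ contributes $O(1)$ to the integral. On the remaining range substitute $p=J/b-Tp'/b$. The second term contributes at most $CT\sigma^{-2}\int|p'|=O(1)$. By (6), the first contributes

$$J\int_{M\sigma}^{\xi_s}\frac{2c\xi+\xi^2}{(\xi-\delta)^2}\big(1+O(\sigma^3/\xi^3)\big)d\xi=2J\ln\frac{\xi_s}\sigma+O(1).\qquad∎$$

### C. From the first instability to many unstable modes

*Proof of Theorem 1(a) at $\epsilon=0$.* Here $\gamma/\sigma\to0$. By (9), at zeros of $D$ with $\operatorname{Re}s\ge0$ we have $\Pi\to1$. Lemma 2(ii) then forces $\sigma|s|\to0$. By (7), (9) and (10),

$$C^{-1}\sigma^2|s|^2\le|1-\Pi|\le C\sigma^2(2+|s|).$$

These zeros therefore stay in a bounded set.

On bounded sets $D\to1-e^{-3s}$. By Rouché's theorem the only candidates are simple zeros $s_k\to i\omega_k$. The zero $s_0=0$ belongs to the factor $1-\Pi$ and is not an exponent. For $k\ne0$, Lemma 2 gives

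$$Z(s_k)\to\int_{[0,3)}e^{-i\omega_kt}dX=i\omega_k\int_0^3e^{-i\omega_kt}X\,dt.$$

Hence $1-\Pi(s_k)=O(\sigma^2)$, with real part $\frac23\Gamma\sigma^2\omega_k^2\beta_k+o(\sigma^2)$. This real part equals $-\ln|\Pi(s_k)|+O(\sigma^4)$. Comparison with (7) yields

$$\operatorname{Re}s_k=\frac{\sigma^2\omega_k^2}3\Big(\frac23\Gamma\beta_k-\mathcal D(\alpha)+o(1)\Big), \tag{12}$$

uniformly for bounded $\Gamma$. Lemma 1 completes the proof. ∎

*Proof of Theorem 2 at $\epsilon=0$.* Now $D=1-\Pi+O(\kappa)$. Consider the integers $k$ for which $\omega=2\pi k/\bar\tau$ lies in $[\kappa/\sigma,2\kappa/\sigma]$. By (7) and Rouché's theorem, each gives a zero $s=i\omega+O(\kappa)$.

At these zeros $G_\pm(q_*)\to0$, by Lemma 2(iii) and the Riemann–Lebesgue lemma. Thus

$$Z=3(1-e^{-i\omega\tau_+})+O(\kappa)+o(1).$$

We take real parts as before and use $\kappa^2\le\gamma\omega\le2\kappa^2$:

$$\bar\tau\operatorname{Re}s=-6J\gamma\omega\,\ln(1/\kappa)\,\sin\omega\tau_++O(\kappa^2)+o(1).$$

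For small $\kappa$, and then small $\sigma$, this is positive whenever $\sin\omega\tau_+\le-\frac12$. The angle $\omega\tau_+$ advances with $k$ in steps which tend to $\pi/3$. So at least one of any seven consecutive values of $k$ gives an unstable exponent. This proves the lower bound.

For the upper bound, every zero with $\operatorname{Re}s\ge0$ satisfies $|1-\Pi|\le C\kappa$. For small $\kappa$ this forces $\operatorname{Re}s\le1$ and $|s|\le\eta_0/\sigma$. We have $|D|\le C$ on $\operatorname{Re}s>-1$ and $|D|\ge\frac12$ on $\operatorname{Re}s=1$. Jensen's formula, on discs centered at the points $1+in$, allows only a bounded number of such zeros per unit of frequency. ∎

## IV. Finite ratio of timescales: back to the full equation

Now $a$ and $T$ are fixed. Constants may depend on them, but not on small $\epsilon$ or on $\gamma\in[0,\sigma]$. Limits are taken along arbitrary sequences with $\epsilon\to0$ and $\gamma$ convergent, so the conclusions are uniform in $\gamma$.

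### A. Bounded frequencies: uniform mixing

We use Harris' theorem in the following form [12,13]. Suppose that $V\ge1$ and $LV\le C_1-V/C_1$. Suppose that at a fixed time any two transition laws from a sufficiently large level set of $V$ have total variation distance at most $1-1/C_2$. Then there is a unique invariant law, and

$$|P_tf-\langle f\rangle|\le Ce^{-\lambda t}V\sup|f/V|, \tag{13}$$

where $C$ and $\lambda>0$ depend only on these data.

**Lemma 4.** *(i) Let $z_*$ lie on an outer branch, away from its fold, and let $t>0$. The total variation distance between $P_t(z,\cdot)$ and $P_t(z',\cdot)$ tends to zero as $z,z'\to z_*$ and $\epsilon\to0$.*

*(ii) Estimate (13) holds uniformly in small $\epsilon$, for a suitable $V$. For $1\le p'<p$ there are uniform constants such that*

$$\|P_tf-\langle f\rangle\|_{p'}\le Ce^{-\lambda t}\|f\|_p. \tag{14}$$

*(iii) The finite-dimensional laws of the stationary pair $(z,B)$ converge to those at $\epsilon=0$. For some $\lambda>0$, $\chi_\epsilon\to\chi_0$ locally uniformly on $\operatorname{Re}s>-\lambda$.*

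*Proof.* (i) We shift the noise, as in [13]. The distance does not increase with time, so we may take $t=3t_1$ small. With probability close to one, the path from $z$ then stays in a neighborhood of $z_*$ where $g'$ is bounded below.

Let $\varphi$ go linearly from $w_0'-w_0$ to zero on $[0,t_1]$ and vanish afterwards. Solve

$$\epsilon\dot u=\varphi+g(x)-g(x+u),\qquad u_0=x_0'-x_0.$$

Until exit from the neighborhood, $|u|\le C|z-z'|$. After time $2t_1$, $u$ is exponentially small in $1/\epsilon$.

Take a smooth cutoff $\zeta(t)$ which equals 1 up to $2t_1$ and vanishes near $3t_1$. Set $x'=x+\zeta u$ and $w'=\epsilon\dot x'+g(x')$. This path starts at $z'$ and meets the first one at time $3t_1$. It solves (2) with an adapted drive which is uniformly $o(1)$. Switch this drive off upon exit and apply Girsanov's theorem.

(ii) Put

$$H=1+\tfrac12w^2+\tfrac\epsilon2(x+a)^2-\epsilon(x+a)\tanh w.$$

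Direct computation gives $LH\le C-|w|-x^4/4$ and $|\partial_w\sqrt H|\le C$. For small $\theta>0$, both $V=e^{\theta\sqrt H}$ and $V^2$ therefore satisfy the drift condition. In particular,

$$P_tV^2\le CV^2,\qquad\langle V^2\rangle+\langle x^4\rangle\le C.$$

Let $\mathbb W$ be the law obtained by deleting the drift of $w$ in (2). The inequality $\epsilon\,d|x|/dt\le|w|+|x|-|x|^3/3$ gives

$$\int_0^tx^2\le C_t\big(1+\epsilon|x_0|+\sup|w|\big)^{2/3}.$$

Hence on a fixed time interval the density $\mathcal E$ of the true law with respect to $\mathbb W$ satisfies

$$E^{\mathbb W}_z\mathcal E^n\le C_nV(z)\qquad\text{for every integer }n. \tag{15}$$

Let $z_*$ be the point of the left branch with $w=-2$. Start in a level set of $V$. With $\mathbb W$-probability bounded below, $w$ stays close to $-2$ during $[\frac12,1]$, and then $z_1$ is close to $z_*$. By (15) the true probability is also bounded below. Together with (i), this verifies the second hypothesis of Harris' theorem.

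Estimate (14) follows from (13) by interpolation, since $P_t$ is a contraction on every $L^p$.

(iii) Start at $z_*$. A Brownian path crosses $\pm w_f$ immediately after hitting it. Under $\mathbb W$, scalar comparison therefore shows that $x_t$ converges to the two-branch process, except at the jump times. The densities $\mathcal E$ and the paths $B=(w-w_0+\int(x+a)dt)/\sqrt{2T}$ converge in probability. By (15), the true laws converge on finite intervals.

The limit process is regenerative, and its cycle length has a density and a finite mean. It therefore tends to its stationary law. With (13), this transfers the convergence to the stationary processes.

By (3), $K_x$ converges weakly in $L^2$. By (3) and (14),

$$\sqrt{2T}\,\|K_x\|_{L^2(t,\infty)}\le\|P_tx-\langle x\rangle\|_2\le Ce^{-\lambda t}.$$

The Laplace transforms thus converge as stated. ∎

### B. High frequencies: absence of further instabilities

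Lemma 4 does not exclude exponents which escape to infinity as $\epsilon\to0$. The next estimate does.

**Lemma 5.** *If $\epsilon\to0$ and $|s|\to\infty$ with $\operatorname{Re}s\ge0$, then $\limsup|\chi_\epsilon(s)|\le\langle1/g'\rangle_0$.*

*Proof. Step 1: removing the fast jitter.* Put $\ell=\epsilon^{1/6}$, $\nu=w-g(x)=\epsilon v$, and

$$S=\{g'>\ell,\ |\nu|<2\ell^2\}.$$

Choose a smooth $\zeta$ with values in $[0,1]$, equal to 0 below $\frac12$ and to 1 above 1. Choose a smooth $\varphi$ with $0\le\varphi'\le1$, equal to the identity on $[-2,2]$, and with $\varphi'=0$ outside $[-3,3]$. Define

$$F=\zeta(g'/\ell)\,\frac{\ell^2\varphi(\nu/\ell^2)}{g'+\epsilon s},\qquad f=v-(s-L)F.$$

By (4),

$$\chi_\epsilon(s)=\langle\partial_wF\rangle+\hat K_f(s). \tag{16}$$

Since $L\nu=-(x+a)-g'v$, on $S$ we have

$$f=-\frac{x+a}{g'+\epsilon s}-\frac{\epsilon v^2g''}{(g'+\epsilon s)^2}.$$

On the support of $F$ we have $|g'+\epsilon s|\ge\max(g',\epsilon|s|)$. Differentiation then gives $|f|\le C(|v|+\ell^{-3})$ everywhere. Therefore

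$$|f|+|\partial_wF|^2\le C(1+\mathcal H),\qquad\mathcal H=\mathbf 1_S\frac{1+\epsilon v^2|g''|}{g'^2}+\mathbf 1_{S^c}\big(|v|+\ell^{-3}\big).$$

*Step 2: a bound on $I=\int_0^1\mathcal H(z_t)\,dt$.* We claim that

$$E_z^{\mathbb W}I\le C(1+|z|). \tag{17}$$

Cut the time axis into alternating *slow intervals* and *windows*. A slow interval, possibly empty, lasts until the state is outside $S$. A window has length $\ell^4$.

On a slow interval with $x<0$, the function $\Psi=x+\nu/g'$ is negative and satisfies

$$d\Psi=\frac{dw}{g'}+\frac{\epsilon v^2|g''|}{g'^2}\,dt.$$

Under $\mathbb W$, the process $\Psi+e^\Psi\le1$ thus has drift at least $\mathcal H/C-C$. The interval contributes to $I$ at most $C(1+|z|)$ in conditional mean, where $z$ is its initial state. The case $x>0$ is symmetric.

On a window let $U=\sup|w_t-w_0|$. On each component of $\{x:|w_0-g(x)|>U\}$ the sign of $\dot x$ is fixed. Elsewhere $|v|\le2U/\epsilon$. So $\int|v|dt$ is at most the range of $x$ plus $2U\ell^4/\epsilon$. Since $EU\le C\ell^2$ and $\ell^6=\epsilon$, a window also contributes at most $C(1+|z|)$ in conditional mean.

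It remains to count the windows. We need two facts.

First, while $g'\ge\ell$, solving $d\nu=-g'\nu\,dt/\epsilon+dw$ and integrating by parts gives

$$|\nu_t|\le|\nu_0|e^{-\ell t/\epsilon}+C(\epsilon/\ell)^{9/20}\,\Xi,\qquad t\le1. \tag{18}$$

Here $\Xi$ is the $\frac9{20}$-Hölder seminorm of $w$. The last term is $o(\ell^2)$ in probability.

Second, the probability of remaining in the strip $|x|<c-\ell$ for a time $\ell^4/4$ is $o(1)$. To see this, write $w$ as a Brownian bridge plus a linear function with an independent Gaussian slope. In the strip $g'\le-\ell$, so solutions with the same bridge and different slopes separate at rate at least $\ell/\epsilon$. The slopes for which the solution stays in the strip form a set of diameter at most $e^{-1/(C\ell)}$.

Now fix a large $M'$. From any state, with probability bounded below, $w$ keeps a distance $M'\ell^2$ from $\pm w_f$ during the last three quarters of a window. The zones $|x\pm c|\le3\ell$ are then crossed in one direction only, in time $O(\epsilon/\ell)=o(\ell^4)$. Once outside the strip, or at once if $|w|>w_f$, the element settles within such a time in the region $g'\ge2\ell$, $|\nu|\le C$. Because $g$ is cubic, this time is uniform in the initial state. By the two facts, with probability bounded below the window ends with $g'\ge2\ell$ and $|\nu|\le\ell^2$.

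By (18), with probability $1-o(1)$ the next slow interval either lasts a unit time or ends with $g'=\ell$. In the latter case $w$ is within $M'\ell^2$ of a fold value. With probability bounded below, the next window then keeps $w$ beyond this value in the manner just described. The element lands on the opposite branch, far from its fold. By (18), the following slow interval lasts a fixed positive time with probability bounded below.

The number of windows in $[0,1]$ thus has a uniform exponential tail. Since $\sup|z_t|\le C(1+|z_0|+\sup|w_t|)$, summation over intervals and windows proves (17).

Take now the stationary initial law. The Markov property and (17) give

$$E^{\mathbb W}I^2\le CE^{\mathbb W}\big[I\,(1+\sup\nolimits_{t\le1}|z_t|)\big].$$

So $I$ is bounded in $L^2(\mathbb W)$. By (15) it is bounded in $L^{3/2}$ under the true law.

In particular $\langle|\partial_wF|^2\rangle\le C$. Since $|\partial_wF|\le1/|g'|$, Lemma 4(iii) and uniform integrability give

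$$\limsup|\langle\partial_wF\rangle|\le\langle1/g'\rangle_0.$$

*Step 3: $\hat K_f(s)\to0$.* Let $t_0$ be the reciprocal of an integer. By (3) and stationarity,

$$\sqrt{2T}\,t_0\hat K_f(s)=E\int_0^{t_0}f(z_t)\int_{-\infty}^te^{-s(t-u)}dB_u\,dt,$$

where the infinite range is understood as a limit of expectations.

Superadditivity of the power $3/2$, stationarity and Step 2 give $\|\int_0^{t_0}|f|dt\|_{3/2}\le Ct_0^{2/3}$. The part $u>-t_0$ of the inner integral is bounded by twice the supremum of $|\int_{-t_0}^{\,\cdot}e^{iu\operatorname{Im}s}dB_u|$, whose $L^3$ norm is $O(\sqrt{t_0})$. This part contributes $O(t_0^{1/6})$ to $\hat K_f$.

The remainder of the expectation equals

$$E\Big[(P_{t_0}\Lambda)(z_{-t_0})\int_{-\infty}^{-t_0}e^{su}dB_u\Big],\qquad\Lambda(z)=E_z\int_0^{t_0}e^{-st}f\,dt,$$

and $\|\Lambda\|_{3/2}\le C$. By (14), applied on unit intervals, the part $u<-t_1$ is $O(e^{-\lambda t_1})$. In the rest we may truncate $\Lambda$ to a bounded function at arbitrarily small cost. By Lemma 4(i), along a subsequence $P_{t_0}\Lambda$ then converges continuously, at points of the open branches, to a bounded continuous function.

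The centered Gaussian variable $\int_{-t_1}^{-t_0}e^{su}dB_u$ is independent of $z_{-t_1}$. Its covariance with every increment of $B$ is $O(1/|s|)$. In the limit it is therefore independent of the pair $(z_{-t_1},B)$. At $\epsilon=0$ this pair determines $z_{-t_0}$, because the drift decreases along each branch and solutions are pathwise unique. Hence the expectation tends to zero.

Letting $t_1\to\infty$ and then $t_0\to0$ proves that $\hat K_f(s)\to0$. The lemma follows from (16). ∎

### C. From exponents to collective oscillations

*Proof of Theorems 1(a) and 2.* By Lemma 3, $\gamma\langle1/g'\rangle_0<1$ for small $T$. By Lemma 5, the exponents with $\operatorname{Re}s\ge0$ stay bounded as $\epsilon\to0$. Lemma 4(iii) and Hurwitz's theorem now transfer the conclusions of Section III C. ∎

*Proof of Theorem 1(b).* We may decrease $\eta$. Consider the rectangle

$$\mathcal R=\{(\Gamma,\omega):\ |\Gamma-\Gamma_k|\le\eta,\ |\omega-\omega_k|\le\eta\}.$$

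On $\mathcal R$, the function $1-\gamma\chi_0(i\omega)$ equals $i\omega-s_k(\Gamma)$ times a nonvanishing continuous factor. By (12), the real part of $i\omega-s_k$ has opposite signs on the sides $\Gamma=\Gamma_k\pm\eta$. Its imaginary part has opposite signs on the other two sides. So $1-\gamma\chi_\epsilon(i\omega)$ has winding number $\pm1$ along $\partial\mathcal R$, both at $\epsilon=0$ and for small $\epsilon$.

For these values of $\Gamma$, imaginary exponents can lie only near the finitely many points $\pm i\omega_l$ with $\Gamma_l=\Gamma_k$. By Lemma 1 no such $l$ is a higher multiple of $k$. Hence

$$\gamma\chi_\epsilon(in\omega)\ne1\quad\text{on }\mathcal R\text{ for all }n\ge2. \tag{19}$$

Fix such an $\epsilon>0$. Let $\mathcal C$ be the space of continuous $2\pi$-periodic functions with zero mean. For $u\in\mathcal C$, drive (2) with $j(t)=\gamma u(\omega t)$.

By Girsanov's formula and $P_tV^2\le CV^2$, the transition operators depend analytically on $u$ in the operator norm associated with $\sup|f/V|$. By (13), at $u=0$ the operator over one period has the simple eigenvalue 1 and a spectral gap. For small $u$ there is therefore a unique periodic law, which is analytic in $u$ and attracts exponentially.

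Since $|v|\le C_\epsilon V$, we can define $\mathcal F(u)\in\mathcal C$ by $\mathcal F(u)(\omega t)=Ev_t$ in this law. The map $\mathcal F$ is analytic and bounded on a small ball, uniformly on $\mathcal R$. It is continuous in $(\Gamma,\omega)$, uniformly on the ball, because after rescaling time by $\omega$ it is a uniform limit of finite-time expectations with this property. A fixed point of $\mathcal F$ gives a periodic solution of (1) through $y=\gamma m-w$.

We have $\mathcal F(0)=0$. The derivative $\mathcal F'(0)$ is a convolution with an integrable kernel. It is compact and has the multipliers $\gamma\chi_\epsilon(in\omega)$. By (19), $1-\mathcal F'(0)$ is uniformly invertible on the harmonics $|n|\ge2$.

Put $u(\vartheta)=r\cos\vartheta+u_\perp(\vartheta)$, where $u_\perp$ contains only those harmonics. The contraction principle solves their part of the equation $u=\mathcal F(u)$, with $u_\perp=O(r^2)$ continuous on $\mathcal R$. The first harmonic, divided by $r$, leaves

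$$1-\gamma\chi_\epsilon(i\omega)=O(r),$$

with a continuous right side. For small $r$ the nonzero winding number provides a solution in $\mathcal R$. Its first harmonic is nonzero, so its minimal period is $2\pi/\omega$. ∎

## V. Discussion and Conclusions

In the regime considered here, the stationary state first loses linear stability at

$$\gamma\sim\frac{9\,\mathcal D(\alpha)}{2\beta_4}\,\frac{T^{2/3}}{\ln(1/T)},\qquad0.29<\beta_4<0.33,$$

where $\epsilon\to0$ is taken before $T\to0$. The period of the emerging oscillation tends to $3/4$, while the mean interspike interval tends to 3.

Equation (12) explains the selection of harmonics. The jitter of the passage through the left fold damps every harmonic. The same passage makes the element logarithmically sensitive to $\dot m$. A harmonic can grow only if late elements receive a stronger push than early ones, which is the condition $\beta_k>0$. The downward jump comes one sixth of a cycle after the upward one, and this produces the rule modulo 6.

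Theorem 2 limits what can be gained by refining the closure of [3]. A system of $n$ ordinary differential equations has at most $n$ unstable eigenvalues at an equilibrium. To reproduce the unstable spectrum in the setting of that theorem, a closure needs at least $C^{-1}T^{-1/3}$ variables. For cumulants of the pair $(x,y)$, the order must grow at least like $T^{-1/6}$.

We have not determined the stability of the periodic solutions, nor excluded oscillations of finite amplitude below the linear threshold. The bound $\epsilon_0(T)$ is not explicit, and the expansion in $T$ is only logarithmically accurate. The formulas therefore make no quantitative prediction for the values $a=1.05$, $\epsilon=0.01$ simulated in [3].

## References

[1] A. S. Pikovsky and J. Kurths, Phys. Rev. Lett. **78**, 775 (1997).

[2] M. Scheutzow, Stochastic Process. Appl. **20**, 323 (1985).

[3] M. A. Zaks, X. Sailer, L. Schimansky-Geier and A. B. Neiman, Chaos **15**, 026117 (2005); arXiv:cond-mat/0501144.

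[4] J. A. Acebrón, A. R. Bulsara and W.-J. Rappel, Phys. Rev. E **69**, 026202 (2004).

[5] S. Mischler, C. Quiñinao and J. Touboul, Commun. Math. Phys. **342**, 1001 (2016); arXiv:1503.00492.

[6] E. Luçon and C. Poquet, *Periodicity induced by noise and interaction in the kinetic mean-field FitzHugh–Nagumo model*, arXiv:1811.00305; see also arXiv:1802.06410.

[7] O. Faugeras and R. Veltz, *Bifurcation theory can predict behaviours of large assemblies of neurons*, arXiv:2612.39891.

[8] B. Lindner and L. Schimansky-Geier, Phys. Rev. E **60**, 7270 (1999); **61**, 6103 (2000).

[9] L. F. Abbott and C. van Vreeswijk, Phys. Rev. E **48**, 1483 (1993).

[10] W. Gerstner, Neural Comput. **12**, 43 (2000).

[11] Q. Cormier, E. Tanré and R. Veltz, *Hopf bifurcation in a mean-field model of spiking neurons*, Electron. J. Probab. **26** (2021).

[12] M. Hairer and J. C. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, Progr. Probab. **63**, 109 (2011).

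[13] M. Hairer, J. C. Mattingly and M. Scheutzow, Probab. Theory Relat. Fields **149**, 223 (2011), Theorem 1.5 and Remark 1.6; arXiv:0902.4495.
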